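# An exact law for the low-count bias of maximum likelihood and posterior learning in emission tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncertainty quantification in emission tomography when the image grid is refined as the number of photons grows. For the ray transform on a grid of $m^n$ pixels, we take the exposure $t$ polynomially between $m^{n-1}$ and $m^{n+1}$, a range centred at one photon per pixel. In this range we find the leading error of the positivity-constrained maximum likelihood estimate for a large class of weighted averages of the image. It is deterministic, has order $(m^{n-1}\log(m^{n+1}/t)/t)^{1/2}\gg t^{-1/2}$, and has an explicit constant. Samples from nonparametric posterior learning obey the same law with the constant multiplied by $\sqrt2$, and an ideal MRI prior changes only this factor. Consequently, credible intervals generically have asymptotic coverage zero. In the plane, with positive tracer and background, both ends of the range are sharp: above it the intervals have nominal coverage, and below it the reconstructions are inconsistent.

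## 1. Introduction

Emission tomography (ET), and PET in particular, recovers the distribution of a radioactive tracer from photons registered along lines. The standard reconstruction maximizes the Poisson likelihood over nonnegative images (Shepp and Vardi, 1982). Medical conclusions are then drawn from weighted averages of the result. We consider two problems.

**Problem 1.** Find the error of such averages when the number of photons per pixel is moderate.

**Problem 2.** Decide whether credible intervals for them have nominal coverage in the same regime.

Work on Problem 1 falls into three groups. The first approximates the mean and variance by Taylor expansion (Barrett et al., 1994; Fessler, 1996), which does not capture a positivity constraint active in most pixels. The second documents, mainly by experiment, that positivity constraints cause bias at low counts, and proposes modified algorithms (Ahn and Fessler, 2004; Cloquet and Defrise, 2013; Van Slambrouck et al., 2015). The third proves that maximizers are sparse when the data cannot be fitted exactly (Byrne, 1993; Pouchol and Verdier, 2020). To our knowledge, neither the order nor the constant of the low-count bias was known for a tomographic design.

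For Problem 2 our starting point is Goncharov, Barat and Dautremer (2021). They adapted nonparametric posterior learning (NPL; Newton and Raftery, 1994; Lyddon et al., 2018) to ET. Their sampler gives the photons random weights, adds pseudo-photons from an MRI-based model, and maximizes the resulting likelihood. They raised the question of coverage, and proved consistency and, subject to a conjecture, tightness. Those results, like the Bernstein–von Mises theorem of Bochkina and Green (2014), fix the grid and let $t\to\infty$. Goncharov et al. doubted that such limits describe a single scan. Their own experiment has $256^2$ pixels and total intensity $5\cdot10^5$. The high-dimensional analysis of Bayesian posteriors by Wang, Chen and Chewi (2026) is aimed at models with few active constraints.

We solve both problems for the list-mode ray transform, for averages whose weights lie in the range of the Fisher information in the sense of (4.1). The main result is the explicit bias law of Theorem 1. It holds even when the true tracer is strictly positive, so that the model is regular on every fixed grid.

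Related effects are known in regression. Positivity can act as a regularizer (Slawski and Hein, 2013). For random high-dimensional designs, maximum likelihood is biased (Sur and Candès, 2019) and the bootstrap fails (El Karoui and Purdom, 2018). Our design is deterministic and ill-conditioned, and the proof instead identifies the Lagrange multipliers of the positivity constraints.

Section 2 describes the model and the algorithms. Section 3 explains the scales involved. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

All limits are taken as $t\to\infty$ and $m=m(t)\to\infty$. Positive constants $c,C$ do not depend on $m$ or $t$. The symbols $o_P,O_P$ and "w.h.p." (with probability tending to one) refer jointly to the data and the randomness of the algorithm. For a measure $P$ we write $Pu=\int u\,dP$. For vectors, $\succeq$ is the coordinatewise order, $|\cdot|$ is the Euclidean norm, and $\lambda(I)=\sum_{j\in I}\lambda_j$.

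### 2.2. Mathematical model for ET

Fix $n\ge2$. Divide $\Omega=[0,1]^n$ into cubic pixels $Q_j$, $j\in\{0,\dots,m-1\}^n$, with centres $x_j$, and put
$$p=m^n,\qquad q=m^{n-1}.$$
Let $Z$ be the compact set of oriented lines meeting $\Omega$, and let $z(x,\omega)$ be the line through $x$ with direction $\omega$. The measure $dz$ is the product of the uniform probability $d\omega$ and Lebesgue measure on $\omega^\perp$. The ray transform $Rf(z)=\int_zf$ satisfies
$$\int_ZU\,Rf\,dz=\int_\Omega f(x)\int U(z(x,\omega))\,d\omega\,dx\tag{2.1}$$
for $f$ supported in $\Omega$.

An image is a vector $\lambda\succeq0$ of pixel activities. It produces the intensity
$$\Lambda(z)=\sum_ja_j(z)\lambda_j+b(z),\qquad a_j(z)=p\,w(z)\,|z\cap Q_j|,\qquad A_j=\int a_j\,dz.$$
Here $w$ accounts for attenuation and sensitivity, and $b$ for random and scattered events. Both are known.

**Assumption 1.** The functions $w>0$ and $b\ge0$ are continuous on $Z$. The tracer density $\lambda_\circ\ge0$ is bounded and measurable on $\Omega$, with positive integral. Either $\inf\lambda_\circ>0$ or $\min b>0$. The data $Y^t$ form a Poisson process on $Z$ with intensity $t\Lambda^*dz$, where $\Lambda^*$ corresponds to $\lambda_{*j}=\int_{Q_j}\lambda_\circ$.

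The case $b=0$, considered by Goncharov et al. (2021), is allowed. We write
$$P=\Lambda^*dz,\qquad F_{jk}=\int\frac{a_ja_k}{\Lambda^*}\,dz,\qquad \Lambda_\circ=wR\lambda_\circ+b,$$
so that $F$ is the Fisher information per unit time.

### 2.3. Regularization penalty

**Assumption 2.** The penalty $\varphi$ is convex, $C^1$ and minimal at $0$. It satisfies $\|\nabla\varphi(\lambda)\|_\infty\le C(1+\|\lambda\|_1)$, and its coefficient satisfies $0\le\beta^t=o(\sqrt t)$.

This includes $\beta^t=0$. It also includes the log-cosh penalty of Goncharov et al. (2021), applied to pixel activities, with the range of $\beta^t$ in their tightness theorem.

### 2.4. Maximum likelihood and NPL

Given a finite random measure $\mathbb P_t$ on $Z$, let $\lambda^t$ be any measurable minimizer over $\lambda\succeq0$ of
$$\mathcal L(\lambda)=\sum_jA_j\lambda_j-\mathbb P_t\log\frac{\Lambda}{\Lambda^*}+\frac{\beta^t}{t}\varphi(\lambda).\tag{2.2}$$
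Division by $\Lambda^*$ only adds a constant. Minimizers exist by coercivity and lower semicontinuity. We use two choices of $\mathbb P_t$, each with a variance factor $\nu$.

* **Maximum likelihood (ML).** Here $\mathbb P_t=Y^t/t$ and $\nu=1$. We write $\lambda^t=\widehat\lambda^t$.
* **NPL.** Fix $\rho\ge0$. Given $Y^t$, the measure $\mathbb P_t$ is a gamma process with shape $Y^t+\rho tP$ and scale $((1+\rho)t)^{-1}$. Here $\nu=(2+\rho)/(1+\rho)^2$. We write $\lambda^t=\widetilde\lambda^t$.

The second choice is Algorithm 2 of Goncharov et al. (2021) on a pixel grid. For $\rho=0$ no MRI is used, each photon gets a standard exponential weight, and $\nu=2$. For $\rho>0$ the MRI prior is ideal: pseudo-photons come from the true sinogram.

## 3. A motivating example

The following calculation is heuristic and is not used in the proofs. About $t/q$ photon lines cross a pixel, so the derivative of $\mathcal L$ in one pixel has noise of order
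$$\sigma=\sqrt{q/t}.$$
Suppose that all activity is moved to the $k$ pixels with the most favourable noise, while its large-scale distribution is kept. The linear part of $\mathcal L$ decreases by about $\sigma\sqrt{2\log(p/k)}$. Since $F_{jj}$ is of order $q$, the quadratic part increases by about $q/k$. Up to logarithms, the best choice is $k=q/\sigma=\sqrt{qt}$, which is below $p$ when $t<m^{n+1}$. The gain then has order
$$\varepsilon_t=\sigma\sqrt L,\qquad L=2\log(m\sigma)=\log\frac{m^{n+1}}{t}.\tag{3.1}$$
Noise levels differ between pixels, so this gain should also distort the large-scale image. The distortion changes $\mathcal L$ only by $O(\varepsilon_t^2)$, far below the accuracy of this calculation. For this reason the proof works with the optimality conditions.

## 4. Asymptotic analysis

### 4.1. The bias law

**Assumption 3.** For some $\kappa>0$, $\ m^{n-1+2\kappa}\le t\le m^{n+1-2\kappa}$.

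Given a bounded measurable function $g$ on $\Omega$, define a mask $h\in\mathbb R^p$ by
$$h=Ff,\qquad f_j=\int_{Q_j}g\lambda_\circ.\tag{4.1}$$
Put $E_z[g]=wR(g\lambda_\circ)(z)/\Lambda_\circ(z)$. This is the mean of $g$ at the emission point of a photon registered on $z$, with background events contributing zero. Define
$$\gamma(\omega)=\int_\Omega|z(x,\omega)\cap\Omega|\,dx,\qquad s(x)^2=\int\gamma(\omega)\frac{w^2}{\Lambda_\circ}(z(x,\omega))\,d\omega,\tag{4.2}$$
$$B(g)=\int_Z\gamma\,w\,\big(E_z[g/s]-E_z[g]\,E_z[1/s]\big)\,dz.\tag{4.3}$$
The factor $\gamma$ comes from the shape of a pixel, and $s^2$ is the limit of $F_{jj}/q$.

**Theorem 1 (low-count bias).** *Let Assumptions 1–3 hold. For both ML and NPL:*

*(i) $\sum_j\lambda^t_ju(x_j)\to\int u\lambda_\circ$ in probability for every $u\in C(\Omega)$.*

*(ii) For every bounded measurable $g$,*
$$h^T(\lambda^t-\lambda_*)=\big(\sqrt\nu\,B(g)+o_P(1)\big)\sqrt{\frac{m^{n-1}}{t}\log\frac{m^{n+1}}{t}}.\tag{4.4}$$

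*(iii) For every $a>0$, the activity of $\lambda^t$ outside its $\lceil m^a\sqrt{qt}\rceil$ brightest pixels is $o_P(1)$.*

For example, take $n=2$ and one photon per pixel. The bias has order $t^{-1/4}\sqrt{\log t}$, and almost all activity lies in at most $p^{3/4+a}$ pixels. The next statement shows that the constant in (4.4) never vanishes identically.

**Proposition 1.** *Under Assumption 1, $B$ is a continuous linear functional on $L^\infty(\Omega)$, and $B(1/s)>0$. Hence $B(g)\ne0$ outside a closed hyperplane.*

If $\min b>0$, then also $B(1)>0$, because $E_z[1]=1-b/\Lambda_\circ$. Thus background photons inflate the corresponding average of the tracer.

**Remark 1.** Suppose that $\lambda_\circ$ and $g$ are Lipschitz. Then $h_j$ differs by $O(1/m)=o(\varepsilon_t)$ from the pixel average of the fixed function $h_\circ(x)=\int (wE_\cdot[g])(z(x,\omega))\,d\omega$, so (4.4) holds for that mask too. If $\inf\lambda_\circ>0$, such masks are dense in $L^2(\Omega)$, since $g\lambda_\circ\mapsto h_\circ$ is bounded, self-adjoint and injective.

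**Remark 2.** The proof of Theorem 1 needs only $\beta^t=o(t\varepsilon_t)$, which is weaker than $\beta^t=o(\sqrt t)$.

### 4.2. Coverage of credible intervals

A credible interval below is the interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles given $Y^t$, with $\alpha\in(0,1)$ fixed.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\rho\ge0$.*

*(i) If $B(g)\ne0$, the credible interval for $h^T\lambda$ contains $h^T\lambda_*$ with probability tending to zero. The same holds for its reflection about $h^T\widehat\lambda^t$.*

*(ii) If $\inf\lambda_\circ>0$, the fraction of pixels whose credible interval contains $\lambda_{*j}$ tends to zero in probability.*

*(iii) For $\rho=0$, the image $\lambda^\dagger=(2+\sqrt2)\widehat\lambda^t-(1+\sqrt2)\widetilde\lambda^t$ satisfies $h^T(\lambda^\dagger-\lambda_*)=o_P(\varepsilon_t)$.*

Random weights double the noise variance, so NPL without MRI is $\sqrt2$ times more biased than ML. Part (iii) extrapolates to zero noise, in the spirit of Cook and Stefanski (1994). It removes the leading term, but we do not claim that it restores the rate $t^{-1/2}$.

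### 4.3. Sharpness of the range

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\min b>0$.*

*(i) Suppose that $\inf\lambda_\circ>0$, $\rho=0$ and $p\le t^{2/3-\kappa}$ for some $\kappa>0$. For every bounded $g$ that is not a.e. zero,*
$$\sqrt t\,h^T(\widehat\lambda^t-\lambda_*)\xrightarrow{d}\mathcal N\Big(0,\int E_z[g]^2\Lambda_\circ\,dz\Big),$$
*and the coverage of the credible interval tends to $1-\alpha$.*

*(ii) Suppose that $t=o(q)$. For both ML and NPL, $\sum_jA_j(\lambda_j^t-\lambda_{*j})\to\int b\,dz>0$ in probability.*

For $n=2$ and $\rho=0$, with positive tracer and background, this gives three regimes.

| Exposure | ML reconstruction | Credible intervals |
|---|---|---|
| $t\ge m^{3+\kappa}$ | normal error of order $t^{-1/2}$ | nominal coverage |
| $m^{1+\kappa}\le t\le m^{3-\kappa}$ | consistent, with bias (4.4) | coverage zero if $B(g)\neq0$ |
| $t=o(m)$ | inconsistent | coverage zero for $\sum_jA_j\lambda_j$ |

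The loss in the middle regime comes from the criterion (2.2) with its constraint, and not from a lack of information. To see this, fix a function $\bar\Lambda$ with $c\le\bar\Lambda\le C$, for instance an MRI-based guess of the sinogram. Replace (2.2) by the weighted least squares criterion
$$\int\frac{\Lambda^2}{2\bar\Lambda}\,dz-\mathbb P_t\frac{\Lambda}{\bar\Lambda},\qquad\lambda\in\mathbb R^p.\tag{4.5}$$
Such criteria are classical (Fessler, 1994; see also Spitzer et al., 2026). We record the following simple fact for comparison.

**Proposition 2.** *Let Assumption 1 hold, $\rho=0$ and $g\lambda_\circ\ne0$ in $L^\infty$. For criterion (4.5) and any growth of $m$, the error in $h^T\lambda$ is $O_P(t^{-1/2})$, and the coverage of the credible interval tends to $1-\alpha$.*

## 5. Discussion

Under Assumption 3, maximum likelihood loses a factor of order $\sqrt{q\log m}$ against unconstrained least squares whenever $B(g)\neq0$. The spread of NPL samples is of smaller order than this error. Pseudo-photons at a fixed ratio $\rho$ change only the constant, even when the MRI model is exact.

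The results have the following limits.

* They concern exact minimizers and unbinned data. Early stopping, detector blur and penalties stronger than those of Remark 2 are not covered. In particular, they do not contradict the good coverage that Goncharov et al. observed with a smoothing penalty.
* We give no rate for the $o_P(1)$ term in (4.4).
* Sharpness of the exponent $n+1$ is proved only for $n=2$.
* The masks (4.1) do not isolate regions without tracer. The bias inside such regions remains open.

## Appendix A. Facts on Poisson processes

For both algorithms, $\mathbb P_t=t^{-1}\sum_i\tau_i\delta_{z_i}$, where $\{(z_i,\tau_i)\}$ is a Poisson process with intensity $tP\otimes\pi$. For ML, $\pi=\delta_1$. For NPL, $\pi$ is the image of $(1+\rho/\tau)e^{-\tau}d\tau$ under $\tau\mapsto\tau/(1+\rho)$. Its two summands describe the weights of real photons and the jumps of the gamma process. In both cases
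$$\int\tau\,d\pi=1,\qquad\int\tau^2d\pi=\nu,\qquad\int\tau e^{\tau/2}d\pi<\infty.$$
Put $\mathbb G=\mathbb P_t-P$, so that $\operatorname{var}\mathbb Gu=\nu Pu^2/t$. For $\|u\|_\infty\le1/4$, Campbell's formula gives
$$\log\mathbb Ee^{t\mathbb Gu}=t\iint(e^{\tau u}-1-\tau u)\,d\pi\,dP=\tfrac12\nu t\,Pu^2\,(1+O(\|u\|_\infty)).\tag{A.1}$$
Hence, for bounded $u$, with probability at least $1-2e^{-x}$,
$$|\mathbb Gu|\le C\big(\sqrt{x\,Pu^2/t}+x\|u\|_\infty/t\big).\tag{A.2}$$

Let $D_{z,\tau}\Phi$ be the change of a functional $\Phi$ when the point $(z,\tau)$ is added. Put $\Gamma(\Phi)=t\iint(D_{z,\tau}\Phi)^2d\pi\,dP$. The Mecke formula, for $\Phi_z\ge0$, and the Poincaré inequality (Last and Penrose, 2018, Theorems 4.1 and 18.7) state that
$$\mathbb E\int\Phi_z\,\mathbb P_t(dz)=\iint\tau\,\mathbb E(\Phi_z+D_{z,\tau}\Phi_z)\,d\pi\,dP,\qquad\operatorname{var}\Phi\le\mathbb E\Gamma(\Phi).\tag{A.3}$$

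Suppose that $\Phi\ge0$ is bounded, $D\Phi\ge0$ and $\Gamma(\Phi)\le\zeta\Phi$. Then
$$\operatorname{pr}(\Phi\le\mathbb E\Phi-x)\le\exp\big(-x^2/(2\zeta\,\mathbb E\Phi)\big).\tag{A.4}$$
Indeed, Wu (2000) proved that $\operatorname{Ent}(e^G)\le\mathbb E\big[e^G\,t\iint(DG\,e^{DG}-e^{DG}+1)\,d\pi\,dP\big]$. For $G=-\vartheta\Phi$ with $\vartheta>0$, the right side is at most
$$\tfrac12\vartheta^2\zeta\,\mathbb E[\Phi e^{-\vartheta\Phi}]\le\tfrac12\vartheta^2\zeta\,\mathbb E\Phi\,\mathbb Ee^{-\vartheta\Phi}.$$
Herbst's argument now gives (A.4).

Finally, let $T=\iint G(z,z')\,\mathbb G(dz)\mathbb G(dz')$ for a bounded vector-valued kernel $G$. Splitting $T$ into a double Wiener–Itô integral and the diagonal sum gives
$$\mathbb ET=\frac\nu tP[G(z,z)],\qquad\mathbb E|T-\mathbb ET|^2\le\frac C{t^2}(P\otimes P)|G|^2+\frac C{t^3}P|G(z,z)|^2.\tag{A.5}$$

## Appendix B. Proofs

### B.1. Properties of the design

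Put $\phi_j=a_j/\Lambda^*$, and $\phi_y=\sum_jy_j\phi_j$ for $y\in\mathbb R^p$. With $f$ from (4.1), let $\psi=\phi_f$ and $\psi_\circ(z)=E_z[g]$. Then $\phi_{\lambda_*}\le1$, $|\psi|\le\|g\|_\infty$ and $h_j=P[\psi\phi_j]$.

When $b=0$, lines with short chords need separate care. Let $r(x)$ be the second smallest of the $n$ numbers $\min(x^{(i)},1-x^{(i)})$, where $x^{(i)}$ are the coordinates of $x$. Put
$$r_j=\max\big(1/m,\min_{Q_j}r\big),\qquad J_\delta=\{j:r_j\ge\delta\}.$$
Let $s_\eta$ be defined as $s$ in (4.2), with the extra factor $(1+\eta\psi_\circ)^2$ under the integral.

**Lemma B.1.** *Under Assumption 1 the following hold.*

*(i) $c\le A_j\le C$, $\phi_j\le Cq/r_j$ and $\sum_j\phi_j\le Cp$. For $\delta\ge1/m$, the lines meeting pixels with $r_j\le\delta$ have measure at most $C\delta$. For $\delta>1/m$, we have $\Lambda^*\ge c\delta$ on lines meeting pixels of $J_\delta$, and*
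$$F_{jk}\le C_\delta\,q\,(1+|j-k|)^{1-n},\qquad j,k\in J_\delta.$$

*(ii) For $u\in C_c^\infty(\mathbb R^n)$ there is a bounded $\chi$, independent of $m$, with $\int\chi a_j\,dz=p\int_{Q_j}u$. There are also functions $\chi_j$ such that*
$$\int\chi_ja_k\,dz=\mathbf 1_{j=k},\qquad\int\Big(\sum_jy_j\chi_j\Big)^2dz\le\frac{C|y|^2}q,\qquad|\chi_j(z)|\le\frac C{(1+m\operatorname{dist}(x_j,z))^n}.$$
*Moreover, $y^TFy\ge cq|y|^2$.*

*(iii) Let $|\eta|\,\|g\|_\infty\le1/2$. Then $s_\eta$ is continuous on $\{r>0\}$ and $c\le s_\eta\le Cr^{-1/2}$. Uniformly in $j\in J_\delta$, for fixed $\delta$,*
$$q^{-1}P[(1+\eta\psi)^2\phi_j^2]=s_\eta(x_j)^2+o(1).$$
*Also $\psi\to\psi_\circ$ and $\Lambda^*\to\Lambda_\circ$ in $L^2(dz)$.*

*Proof.* (i) Follow a line from $x$ in a direction that does not approach the nearest face. It stays in $\Omega$ for a length at least $r(x)$. Since $\Lambda^*\ge c|z\cap\Omega|$, we get $\phi_j\le Cp|z\cap Q_j|/|z\cap\Omega|$, and the bounds on $\phi_j$ and $\Lambda^*$ follow. Formula (2.1) bounds $A_j$.

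The set $\{r\le2\delta\}$ is covered by $C\delta^{2-n}$ balls of radius $\delta$, each met by lines of measure $C\delta^{n-1}$. Finally, $a_j\le Cq$, and the lines meeting both $Q_j$ and $Q_k$ have measure at most $Cq^{-1}(1+|j-k|)^{1-n}$.

(ii) Let $|\nabla|$ be the square root of minus the Laplacian on $\omega^\perp$. The inversion formula and the Fourier slice theorem (Natterer, 2001, Chapter II) give
$$u(x)=c_n\int(|\nabla|Ru)(z(x,\omega))\,d\omega,\qquad\int(|\nabla|Ru)^2dz\le C\|u\|_2\|\nabla u\|_2.$$
By (2.1), $\chi=c_n|\nabla|Ru/w$ has the first property.

Take $\Theta\in C_c^\infty((0,1)^n)$ with integral one, and let $\chi_j$ correspond to $u(x)=\Theta(mx-j)$. These functions $u$ have disjoint supports, which gives the first two claims on $\chi_j$. The third follows by scaling, because $|\nabla|$ applied to a test function on $\mathbb R^{n-1}$ decays with power $-n$. Lastly,
$$|y|^2=P\Big[\phi_y\sum_jy_j\chi_j\Big]\le C(y^TFy)^{1/2}|y|/\sqrt q.$$

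(iii) For $u$ supported in a fixed ball,
$$\int|Ru(z(x,\omega))|\,d\omega\le C\int|u(x')|\,|x-x'|^{1-n}dx'\le C\|u\|_{L^{n+1}}.$$
Approximate a bounded $u$ by continuous functions. It follows that $x\mapsto Ru(z(x,\cdot))\in L^1(d\omega)$ is continuous. Replacing $u$ by its pixel averages changes this map by $o(1)$, uniformly in $x$.

Apply this to $\lambda_\circ$ and $g\lambda_\circ$. By (2.1),
$$q^{-1}P[(1+\eta\psi)^2\phi_j^2]=p\int_{Q_j}\!\int\frac{(1+\eta\psi)^2w^2}{\Lambda^*}(z(x,\omega))\;m|z(x,\omega)\cap Q_j|\,d\omega\,dx.$$
On $J_\delta$ the denominators are bounded below. We may therefore replace $\psi,\Lambda^*$ by $\psi_\circ,\Lambda_\circ$ and freeze the fraction at $x_j$. The remaining factor is bounded and averages to $\gamma(\omega)$. The other claims follow from the same approximation and from $cr(x)\le\Lambda_\circ(z(x,\omega))\le C$. ∎

### B.2. Optimality conditions

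This subsection uses only Assumptions 1 and 2. Put
$$v=\phi_{\lambda^t-\lambda_*},\qquad\dot\varphi=\frac{\beta^t}t\nabla\varphi(\lambda^t),\qquad\mathcal E=\mathbb P_t\frac{v^2}{1+v}.$$
Thus $1+v$ is the ratio of the fitted intensity to $\Lambda^*$. One-sided differentiation of (2.2) gives
$$\mu_j:=A_j-\mathbb P_t\frac{\phi_j}{1+v}+\dot\varphi_j\ge0,\qquad\lambda^t_j\mu_j=0.\tag{B.1}$$
We have $\phi_{\lambda^t}\le1+v$, and $\dot\varphi^T\lambda^t\ge0$ by convexity. Summing $\lambda_j^t\mu_j=0$ therefore gives $\sum_jA_j\lambda_j^t\le\mathbb P_t1$. Hence
$$\|\lambda^t\|_1\le C\ \text{ w.h.p.},\qquad\|\dot\varphi\|_\infty=o_P(t^{-1/2}).\tag{B.2}$$
For every $y\in\mathbb R^p$,
$$y^T\mu=-\mathbb G\phi_y+\mathbb P_t\frac{\phi_yv}{1+v}+y^T\dot\varphi.\tag{B.3}$$
Take $y=\lambda_*-\lambda^t$, and then $y=f$, noting that $P[\psi v]=h^T(\lambda^t-\lambda_*)$. This gives
$$\lambda_*^T\mu+\mathcal E=\mathbb Gv+o_P(t^{-1/2}),\tag{B.4}$$
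$$h^T(\lambda^t-\lambda_*)=\mathbb G\psi+f^T\mu-\mathbb G[\psi v]+\mathbb P_t\frac{\psi v^2}{1+v}+o_P(t^{-1/2}).\tag{B.5}$$
For deterministic, uniformly bounded $u$ we also have
$$\mathbb G[uv]=\sum_j\lambda_j^t\,\mathbb G[u\phi_j]+O_P(t^{-1/2}).\tag{B.6}$$

### B.3. Proof of Theorem 1

Write $\varepsilon=\varepsilon_t$. Assumption 3 says that $m^{\kappa-1}\le\sigma\le m^{-\kappa}$. Therefore
$$L\asymp\log m,\qquad e^{L/2}=m\sigma\ge m^\kappa,\qquad\varepsilon L\to0,\qquad t^{-1/2}=o(\varepsilon).$$
By linearity we may assume $0\le g\le1$. Put $S(\eta)=\int\lambda_\circ s_\eta$. We use three lemmas, proved below under Assumptions 1–3.

**Lemma B.2.** *(i) For deterministic $u$ with $|u|\le2$ and fixed $\delta\in(0,1]$, w.h.p.*
$$\lambda^t(J_\delta^c)\le C\delta,\qquad\sum_{j\notin J_\delta}\lambda_j^t|\mathbb G[u\phi_j]|\le C\varepsilon\sqrt\delta,\qquad\max_{j\in J_\delta}|\mathbb G[u\phi_j]|\le C_\delta\varepsilon.$$

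*(ii) W.h.p. $\mathcal E\le C\varepsilon$.*

*(iii) There is $K=O_P(1)$ such that, simultaneously for all bounded $\chi$,*
$$|P[\chi v]|\le K\big(\sqrt\varepsilon\,\|\chi\|_{L^2(dz)}+\varepsilon\|\chi\|_\infty\big).$$

*(iv) Statement (i) of Theorem 1 holds.*

**Lemma B.3.** *For fixed $|\eta|\le1/2$,*
$$\mathbb G[(1+\eta\psi)v]\le\sqrt\nu\,\varepsilon\,(S(\eta)+o_P(1)).$$
*If this holds with equality for $\eta=0$, then statement (iii) of Theorem 1 holds.*

**Lemma B.4.** *For every measurable $g$ with $0\le g\le1$,*
$$f^T\mu\ge\sqrt\nu\,\varepsilon\Big(\int g\lambda_\circ s-o_P(1)\Big).$$

Apply Lemma B.3 with $\eta=0$ and Lemma B.4 with $g=1$. Since $\mathcal E\ge0$, identity (B.4) forces equality in both:
$$\mathcal E=o_P(\varepsilon),\qquad\frac{\mathbb Gv}{\sqrt\nu\,\varepsilon}\to S(0),\qquad\frac{\lambda_*^T\mu}{\sqrt\nu\,\varepsilon}\to S(0)\tag{B.7}$$
in probability. In particular, (iii) holds.

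The lower bounds of Lemma B.4 for $g$ and $1-g$ add up to the last limit in (B.7). Hence
$$f^T\mu=\sqrt\nu\,\varepsilon\Big(\int g\lambda_\circ s+o_P(1)\Big).$$
Subtracting the middle limit in (B.7) from Lemma B.3 gives
$$\eta\,\mathbb G[\psi v]\le\sqrt\nu\,\varepsilon\,(S(\eta)-S(0)+o_P(1))$$
for both signs of $\eta$. The function $S$ is differentiable, because $|\partial_\eta s_\eta|\le s\in L^1(\Omega)$. Letting $\eta\to0$ from each side, we obtain
$$\mathbb G[\psi v]=\sqrt\nu\,\varepsilon\,(S'(0)+o_P(1)).$$

The fourth term on the right of (B.5) is at most $\mathcal E=o_P(\varepsilon)$. Thus $h^T(\lambda^t-\lambda_*)/(\sqrt\nu\,\varepsilon)$ converges in probability to
$$\int g\lambda_\circ s-S'(0)=\int_\Omega\frac{\lambda_\circ(x)}{s(x)}\int\big(g(x)-\psi_\circ\big)\frac{\gamma w^2}{\Lambda_\circ}\,d\omega\,dx,$$
where functions of lines are evaluated at $z(x,\omega)$. By (2.1) this equals $B(g)$. ∎

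### B.4. Proof of Lemma B.2

(i) Sum $\lambda_j^t\mu_j=0$ over the pixels with $r_j\le\delta$. By (B.2), w.h.p. their total activity is at most $C$ times the $\mathbb P_t$-mass of the lines meeting them. That mass has mean at most $C\delta$ and variance at most $C\delta/t$. Since $t/m\to\infty$, Chebyshev's inequality over dyadic $\delta$ shows that w.h.p. $\lambda^t$ belongs to
$$\mathcal C=\Big\{\lambda\succeq0:\ \sum_{r_j\le\delta}\lambda_j\le C\delta\ \text{ for all }\delta\in[1/m,1]\Big\}.$$
Put
$$K_u=\max_j\frac{|\mathbb G[u\phi_j]|}{\varepsilon r_j^{-1/2}+\varepsilon^2r_j^{-1}}.$$
Both $\|\phi_j\|_\infty$ and $P\phi_j^2$ are at most $Cq/r_j$. So (A.2) gives $\mathbb EK_u\le C$, and $K_u\le C$ w.h.p. Summing over dyadic ranges of $r_j$, we find for $\lambda\in\mathcal C$ that
$$\sum_{j\notin J_\delta}\lambda_j|\mathbb G[u\phi_j]|\le CK_u(\varepsilon\sqrt\delta+\varepsilon^2\log m).\tag{B.8}$$
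This proves (i).

(ii) Since $J_1$ is empty, (i) and (B.6) give $|\mathbb Gv|\le C\varepsilon$ w.h.p. Now use (B.4) and $\mu\succeq0$.

(iii) The function $H(x)=\min(x^2,|x|)$ is 2-Lipschitz, and $H(x)\le2x^2/(1+x)$ for $x>-1$. Subtract from $\mathbb P_t$ an independent copy. Given the union of the atoms, their signs are independent and symmetric. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (B.8) give
$$\mathbb E\sup_{\lambda\in\mathcal C}|\mathbb GH(\phi_{\lambda-\lambda_*})|\le8\,\mathbb E\sup_{\lambda\in\mathcal C}|\mathbb G\phi_{\lambda-\lambda_*}|\le C\varepsilon.$$
Hence $PH(v)\le2\mathcal E+O_P(\varepsilon)=O_P(\varepsilon)$. Splitting at $|v|=1$,
$$|P[\chi v]|\le(P\chi^2)^{1/2}(PH(v))^{1/2}+\|\chi\|_\infty PH(v).$$

(iv) For smooth $u$, apply (iii) to the function $\chi$ of Lemma B.1(ii). For continuous $u$, use uniform approximation and (B.2). ∎

### B.5. Proof of Lemma B.3

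Fix $\delta>0$ and $\alpha\in(0,\kappa)$. Let $u=1+\eta\psi$. For $j\in J_\delta$ define the standardized scores
$$\xi_j=\frac{\mathbb G[u\phi_j]}{(\nu P[u^2\phi_j^2]/t)^{1/2}},\qquad\text{so that}\qquad\mathbb G[u\phi_j]=\sqrt\nu\,\sigma\,(s_\eta(x_j)+o(1))\,\xi_j.\tag{B.9}$$
Let $I=\{j\in J_\delta:\xi_j>(1+\alpha)\sqrt L\}$. We first show that $\lambda^t(I)=o_P(1)$.

*Step 1: no line passes near many pixels of $I$.* A tube is the set of pixels whose centres lie within $1/m$ of a line. Every tube is contained in one of $Cm^{2n}$ deterministic sets of at most $Cm$ pixels each. To construct them, take the $2/m$-neighbourhoods of lines through pairs of points of a $1/m$-net on a large sphere.

Fix an integer $k>4n/(\kappa\alpha)$. Split the pixel indices into residue classes modulo a large fixed integer. By Lemma B.1, this integer can be chosen so that distinct scores in one class have correlation at most $\alpha/k$. A sum of $k$ such scores has variance at most $k(1+\alpha)$.

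Apply Chernoff's bound to this sum with parameter $\sqrt L$. The relative error in (A.1) is $O(\varepsilon)$, and $\varepsilon L\to0$. So the probability that all $k$ pixels lie in $I$ is at most
$$2e^{-k(1+\alpha)L/2}=2(m\sigma)^{-k(1+\alpha)}.$$
Let $N$ count the pixels of $I$ in one deterministic set and one class. Its $k$-th factorial moment is $O(\sigma^{-k}(m\sigma)^{-\alpha k})$. Put $N_0=\sigma^{-1}(m\sigma)^{-\alpha/2}$, which tends to infinity. Then
$$\operatorname{pr}(N\ge N_0)=O(m^{-\kappa\alpha k/2})=o(m^{-2n}).$$
By a union bound, w.h.p. every tube contains $O(N_0)$ pixels of $I$.

*Step 2: the activity on $I$.* The cube is covered by $Cq$ parallel tubes, so $\#I=O(qN_0)$. The $2^i/m$-neighbourhood of a line is covered by $C2^{i(n-1)}$ tubes. By Lemma B.1(ii), $\chi=\sum_{j\in I}\chi_j$ therefore satisfies, w.h.p.,
$$\|\chi\|_\infty=O(N_0),\qquad\|\chi\|^2_{L^2(dz)}=O(N_0).$$
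Since $P[\chi v]=\lambda^t(I)-\lambda_*(I)$, Lemma B.2(iii) yields
$$\lambda^t(I)=O_P\big(N_0/m+\sqrt{\varepsilon N_0}+\varepsilon N_0\big)=o_P(1).$$
Here we used $\varepsilon N_0=\sqrt L\,(m\sigma)^{-\alpha/2}\to0$.

*Step 3: conclusion.* Fix $a\in(0,1)$ and let $I^-=\{j\in J_\delta:\xi_j<(1-a/3)\sqrt L\}$. In (B.6), bound the sums over $J_\delta^c$ and $I$ by Lemma B.2(i), and the remaining terms by (B.9). Lemma B.2(iv), applied to $s_\eta$ times a continuous cutoff, gives $\sum_{J_\delta}\lambda^t_js_\eta(x_j)\le S(\eta)+o_P(1)$. Consequently,
$$\frac{\mathbb G[uv]}{\sqrt\nu\,\varepsilon}\le(1+\alpha)S(\eta)-ca\,\lambda^t(I^-)+C\sqrt\delta+o_P(1),\tag{B.10}$$
with $c,C$ independent of $\alpha$ and $\delta$. Letting $\alpha,\delta\to0$ proves the first claim.

If equality holds for $\eta=0$, then (B.10) gives $\lambda^t(I^-)\le C(\alpha+\sqrt\delta)/a+o_P(1)$. Also $\lambda^t(J_\delta^c)\le C\delta$ w.h.p. By Chernoff's bound,
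$$\mathbb E\,\#(J_\delta\setminus I^-)\le2p\,(m\sigma)^{-(1-a/3)^2}\le2m^{2a/3}\sqrt{qt}.$$
Markov's inequality and $\alpha,\delta\to0$ give the second claim. ∎

### B.6. Proof of Lemma B.4

We test $\mu\succeq0$ against a random nonnegative image that has the same mean as $f$ but favours large scores. The use of truncated exponential weights is borrowed from the theory of multiplicative chaos (see Berestycki, 2017).

Fix $\delta>0$ and $\alpha\in(0,1)$. Constants in Steps 1 and 2 may depend on them. Let $\xi_j$ be as in (B.9) with $u=1$. For $j\in J_\delta$ put
$$\ell=(1-\alpha)\sqrt L,\qquad V_j=\exp\big(\ell\min(\xi_j-\ell,0)\big),\qquad W_j=V_j/\mathbb EV_j.$$
Let $y_j=f_j(W_j-1)$ on $J_\delta$, and $y_j=0$ elsewhere. Then $f+y\succeq0$ and $\mathbb E\|y\|_1\le C$. By (B.1)–(B.3),
$$f^T\mu\ge-y^T\mu=\mathbb G\phi_y-\mathbb P_t\frac{\phi_yv}{1+v}+o_P(\varepsilon).\tag{B.11}$$

*Step 1: one pixel.* By (A.1), $\log\mathbb Ee^{\vartheta\xi_j}=\vartheta^2/2+o(1)$ for $0\le\vartheta\le\sqrt L$. Differentiate the exact formula in (A.1). Under the law tilted by $e^{\ell\xi_j}$, the score $\xi_j$ then has mean $\ell+o(1)$ and variance $1+o(1)$. Hence it is below $\ell+2$ with tilted probability at least $1/2$.

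Since $V_j=e^{\ell\xi_j}e^{-\ell^2-\ell(\xi_j-\ell)_+}$, we get for large $t$
$$\mathbb EV_j\ge\tfrac13e^{-\ell^2/2-2\ell},\qquad W_j\le(m\sigma)^{1-\alpha}.\tag{B.12}$$
Using $V_j\le e^{\ell\xi_j-\ell^2}$ and $x_+\le e^{\alpha\ell x}$, we also get
$$\mathbb E\big[W_j((1-\alpha)\ell-\xi_j)_+\big]\le4e^{2\ell-\alpha^2\ell^2/2}\to0.\tag{B.13}$$

*Step 2: one line.* For a line $z$ put
$$\Phi_z=\sum_{j\in J_\delta}c_jW_j,\qquad c_j=pf_j|z\cap Q_j|.$$
Then $0\le c_j\le C/m$ and $\mathbb E\Phi_z\le C$. Moreover, $\phi_y(z)=(w/\Lambda^*)(\Phi_z-\mathbb E\Phi_z)$, and the prefactor is bounded on lines meeting pixels of $J_\delta$.

Adding a point $(z',\tau)$ raises $\ell\xi_j$ by $\ell\tau\phi_j(z')/\sqrt{\nu tF_{jj}}\le C\varepsilon\tau$. Therefore
$$0\le D_{z',\tau}W_j\le C\tau e^{\tau/8}W_j\,\phi_j(z')\sqrt{L/(tq)}\le C\varepsilon\tau e^{\tau/8}W_j.\tag{B.14}$$
By Lemma B.1(i), the matrix $F/q$ restricted to the pixels of $J_\delta$ on $z$ has row sums at most $C\log m$. Together with (B.12), this gives
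$$\Gamma(\Phi_z)\le\frac{CL}q\sum_{j,k}c_jW_jF_{jk}c_kW_k\le CL^2\sum_jc_j^2W_j^2\le\zeta\Phi_z,$$
where $\zeta=CL^2\sigma(m\sigma)^{-\alpha}=o(\sigma)$. By (A.3) and (B.14),
$$\operatorname{var}\Phi_z\le C\zeta,\qquad\mathbb E\,\mathbb P_t\phi_y^2\le C(\zeta+\varepsilon^2)=o(\varepsilon).\tag{B.15}$$

We claim that w.h.p.
$$\phi_y\ge-\alpha\qquad\mathbb P_t\text{-almost everywhere}.\tag{B.16}$$
For a fixed line and fixed $x>0$, (A.4) gives $\operatorname{pr}(\Phi_z\le\mathbb E\Phi_z-x)\le\exp(-cx^2m^\kappa)$. Since $W_j\le m$, it suffices to cover the vectors $(|z\cap Q_j|)_j$ by polynomially many $\ell_1$-balls of radius $m^{-2}$.

Discard the null set of lines parallel to a coordinate hyperplane. Parametrize each other line by arclength from its entry point. Its crossings of each of the $n$ families of grid hyperplanes form an arithmetic progression. Fix the entry pixel, the signs of the direction and the numbers of crossings, for which there are $O(m^{2n})$ choices. The vector is then a $Cm$-Lipschitz function of the chord length and the first and last terms of the progressions. These are at most $2n+1$ numbers in $[0,\sqrt n]$. The required cover exists, and (B.16) follows.

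*Step 3: conclusion.* Split according to whether $v\ge-1/2$. By Cauchy–Schwarz, (B.15), (B.16) and Lemma B.2(ii), w.h.p.
$$\mathbb P_t\frac{\phi_yv}{1+v}\le\big(2\mathcal E\,\mathbb P_t\phi_y^2\big)^{1/2}+2\alpha\mathcal E\le C\alpha\varepsilon,\tag{B.17}$$
with $C$ independent of $\alpha$ and $\delta$.

Put $s_j=\sqrt{F_{jj}/q}$. By (B.9) and (B.13),
$$\mathbb G\phi_y\ge\sqrt\nu\,\sigma(1-\alpha)\ell\sum_{j\in J_\delta}f_js_jW_j-o_P(\varepsilon).$$
The last sum equals $\int\Phi_z\,dz$ with $f_j$ replaced by $f_js_j$. The variance bound in (B.15) still applies. So, by Lemma B.1(iii), the sum converges in probability to $\int_{\{r>\delta\}}g\lambda_\circ s$. Insert this and (B.17) into (B.11), and let $\alpha,\delta\to0$. ∎

### B.7. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Continuity follows from the boundedness of $1/s$. For $g=1/s$, the bracket in (4.3) is a variance: that of $1/s$ at the emission point, with value zero for background events. It is positive on almost every line where both $b$ and $R\lambda_\circ$ are positive.

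By Assumption 1, it remains to treat the case $b=0$ and $\inf\lambda_\circ>0$. If $B(1/s)=0$, then $s$ is constant along almost every line, and hence constant on $\{r>0\}$. But take $x=(\delta,\dots,\delta)$. Lines through $x$ with $\omega_1>1/3$ and $\omega_2<-1/3$ have chord at most $6\delta$. Thus $s(x)^2\ge c/\delta$, a contradiction. ∎

*Corollary 1.* By (4.4) and Markov's inequality, every fixed conditional quantile of $h^T(\widetilde\lambda^t-\lambda_*)/\varepsilon$ converges in probability to $\sqrt\nu B(g)$. After reflection the limit is $(2-\sqrt\nu)B(g)$, and $\nu\le2$. This gives (i). Part (iii) follows from (4.4) with $\nu=1$ and $\nu=2$.

For (ii), apply Theorem 1(iii) with $a<\kappa$, noting that $\sqrt{qt}\le pm^{-\kappa}$. Since $\lambda_{*j}\ge c/p$, only $o_P(p)$ pixels satisfy $\widetilde\lambda_j^t\ge\lambda_{*j}$. Coverage at pixel $j$ requires this inequality to have conditional probability at least $\alpha/2$. Markov's inequality completes the proof. ∎

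### B.8. Proof of Theorem 2

(i) Here $\phi_j\le Cq$, because $\min b>0$. Let $e=F^{-1/2}(\phi_j)_j$. Lemma B.1 gives $P[ee^T]=\mathrm{Id}$ and $|e|^2\le Cp$. Define the linearized solution by
$$U=\mathbb Ge,\qquad\lambda'=\lambda_*+F^{-1/2}U,\qquad v'=e^TU.$$
Note that $p^2/q\le p^{3/2}\le t^{1-\kappa}$. We need four estimates.

(a) W.h.p. the eigenvalues of $\mathbb P_t[ee^T]$ lie in $[1/2,2]$. To see this, condition on the number of photons and their weights, which are w.h.p. at most $2\log t$. The summands are then independent, with norms $O(p\log t/t)$ and total mean $(1+o_P(1))\mathrm{Id}$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the failure probability by $2p\exp(-ct/(p\log t))$.

(b) Each coordinate of $F^{-1/2}e$ has second moment at most $C/q$ and supremum at most $C\sqrt{p/q}$. By (A.2),
$$\max_j|\lambda'_j/\lambda_{*j}-1|=O_P\big(p\sqrt{\log t/(qt)}\big)=o_P(1).$$
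Hence w.h.p. $\lambda'\succeq\lambda_*/2$ and $\|v'\|_\infty\le1/4$.

(c) For $u\in\{1,\psi\}$ we have $|\mathbb G[ue]|=O_P(\sqrt{p/t})$. Also $|\mathbb G[uev']|=O_P(p/t)$, by (A.5) with kernel $u(z)e(z)e(z)^Te(z')$. For the mean, Bessel's inequality gives $|P[ue|e|^2]|\le Cp$.

(d) The fourth-cumulant formula gives $\mathbb Ev'(z)^4\le C(p^2/t^2+p^3/t^3)$. Adding the point $(z,\tau)$ changes $v'(z)$ by at most $C\tau p/t$. So (A.3) gives $\mathbb P_tv'^4=O_P(p^2/t^2)$.

Now
$$F^{-1/2}\nabla\mathcal L(\lambda')=\mathbb G[ev']-\mathbb P_t\frac{e\,v'^2}{1+v'}+\frac{\beta^t}tF^{-1/2}\nabla\varphi(\lambda').$$
By (a)–(d), its norm is $O_P(\Delta)$, where $\Delta=p/t+\sqrt{p/(qt)}$. Our condition on $p$ gives
$$\Delta\sqrt p\to0,\qquad\Delta^2+\Delta\sqrt{p/t}=o(t^{-1/2}).$$
On the ellipsoid $|F^{1/2}(\lambda-\lambda')|\le c/\sqrt p$, w.h.p. $|\phi_{\lambda-\lambda_*}|\le1/2$. There the Hessian of the likelihood part of $\mathcal L$ is at least $F/5$. Since $\lambda'$ is feasible, convexity yields $|F^{1/2}(\lambda^t-\lambda')|=O_P(\Delta)$. By (B.1) and monotonicity of the gradient,
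$$|f^T\mu|\le C\lambda'^T\mu=C(\lambda'-\lambda^t)^T\mu\le C(\lambda'-\lambda^t)^T\nabla\mathcal L(\lambda')=O_P(\Delta^2).$$
Estimates (a), (c), (d) and Cauchy–Schwarz show that each of
$$\mathbb G[\psi(v-v')],\qquad\mathbb P_t\Big|\frac{v^2}{1+v}-v'^2\Big|,\qquad\mathbb G[\psi v'^2]=U^T\mathbb G[\psi ev']$$
is $O_P(\Delta\sqrt{p/t}+\Delta^2)$. Thus (B.5) becomes
$$h^T(\lambda^t-\lambda_*)=\mathbb G\psi+T+o_P(t^{-1/2}),\qquad T=P[\psi v'^2]-\mathbb G[\psi v'].$$
The term $T$ has the form (A.5), with kernel $e(z)^T(P[\psi ee^T]-\psi(z)\mathrm{Id})e(z')$. The integral of its diagonal is $\operatorname{tr}P[\psi ee^T]-P[\psi|e|^2]=0$. Hence $\mathbb ET^2\le C(p/t^2+p^2/t^3)=o(1/t)$. By Lemma B.1(iii),
$$h^T(\lambda^t-\lambda_*)=\mathbb G\psi_\circ+o_P(t^{-1/2})\tag{B.18}$$
for both algorithms. For NPL,
$$\sqrt t\,\mathbb G\psi_\circ=\sqrt t\,(Y^t/t-P)\psi_\circ+t^{-1/2}\sum_i(\tau_i-1)\psi_\circ(z_i).$$
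By Lindeberg's theorem, the first term converges in law to $\mathcal N(0,\int\psi_\circ^2\Lambda_\circ\,dz)$. The conditional law of the second converges in probability to the same limit. Both claims follow.

(ii) Let $\Lambda$ be the fitted intensity. By (B.1) and (B.2), w.h.p. $\tau_ia_j(z_i)/(t\Lambda(z_i))\le C$ for all $i,j$. Almost every line crosses at most $nm$ pixels, so $\max_ja_j(z)\ge cq|z\cap\Omega|$. Therefore, w.h.p.,
$$\mathbb P_t\frac b\Lambda\le\frac1t\sum_i\tau_i\min\Big(1,\frac{Ct}{q\,\tau_i\,|z_i\cap\Omega|}\Big).$$
The mean of the right side tends to zero by dominated convergence. Summing $\lambda_j^t\mu_j=0$ now gives
$$\sum_jA_j\lambda_j^t=\mathbb P_t1-\mathbb P_t\frac b\Lambda+o_P(1)=\sum_jA_j\lambda_{*j}+\int b\,dz+o_P(1).\qquad∎$$

### B.9. Proof of Proposition 2

By the normal equations for (4.5), the error in $h^T\lambda$ equals $\mathbb G\bar\psi$. Here $\bar\psi$ is the orthogonal projection of $\psi$ in $L^2(\bar\Lambda\,dz)$ onto the span of the functions $a_j/\bar\Lambda$.

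These spans lie in the closure of $wR(L^2(\Omega))/\bar\Lambda$, and they approximate each of its elements as $m\to\infty$. So $\bar\psi$ converges in $L^2$ to the projection $\bar\psi_\circ$ of $\psi_\circ$ onto that closure. This projection is nonzero, because
$$\int\psi_\circ\,wR(g\lambda_\circ)\,dz=\int\psi_\circ^2\Lambda_\circ\,dz>0.$$
Thus (B.18) holds with $\bar\psi_\circ$ in place of $\psi_\circ$, and the argument following (B.18) applies. ∎
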